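\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\Xcal{\mathcal X}
\def\Ccal{\mathcal C}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\graft}{\textnormal{\textsc{GRAFT}}}
\newcommand{\clone}{\textnormal{\textsc{CLONE}}}
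\newcommand{\conch}{\textnormal{\textsc{CONCH}}}
\newcommand{\IG}{I^{\graft}_{n,1-\alpha}}

\title{Changepoint localization via grafting: from black-box estimators to optimal distribution-free confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how short a distribution-free confidence interval for a single changepoint can be. The \clone{} method of Hore and Ramdas is valid around any point estimate, but its length is controlled only for one estimator, built from an additive score that is learned on separate data and satisfies moment conditions. We introduce Generic Recalibration via Adaptive Fisher Tests (\graft{}), which has a length guarantee for every estimator and needs no score. If the estimator has error below $r$ with high probability for changes near the true one, then \graft{} returns a $1-\alpha$ interval of length $O(r\log(2/\alpha))$, without knowing $r$. Both coverage and length hold in finite samples for exchangeable segments, and only $O(\log n)$ nested hypotheses are tested. For i.i.d.\ segments and a change away from the ends, we then determine the smallest expected size of a distribution-free confidence set, up to constants, for every pair of distributions, every $n$ and every $\alpha\le0.1$. It is given by a fixed-point equation in a skewed Kullback--Leibler divergence. \graft{} attains it with an oracle estimator, whereas \clone{} can miss it by a factor of order $\log(1/\alpha)$ whatever score it uses.
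\end{abstract}

\section{Introduction}
Consider a sequence whose distribution changes once, and an algorithm that estimates where. The algorithm may be very accurate, but its accuracy depends on distributions that the analyst does not know. We would like to report a confidence interval that is valid however the algorithm behaves, and whose length is comparable to the algorithm's actual error. This paper shows that one procedure does both, using only the ability to run the algorithm.

\subsection{Problem setup}
Let $\bX=(X_1,\ldots,X_n)$ have entries in a measurable space $\Xcal$, and let $\xi\in[n-1]$ be its changepoint, where $[K]=\{1,\ldots,K\}$. Write $\Delta=\min\{\xi,n-\xi\}$. We work in the model of \citet{clone}.

\begin{assumption}\label{ass}
The vectors $(X_i)_{i\le\xi}$ and $(X_i)_{i>\xi}$ are exchangeable and independent of each other.
\end{assumption}

The \emph{i.i.d.\ model} is the special case in which $\bX$ has law $\P_\xi=P_0^{\otimes\xi}\otimes P_1^{\otimes(n-\xi)}$.

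\begin{definition}\label{def:df}
A possibly randomized set $\Ccal(\bX)\subseteq[n-1]$ is \emph{distribution-free at level $1-\alpha$} if $\P(\xi\in\Ccal(\bX))\ge1-\alpha$ for all $\xi\in[n-1]$ and all laws that satisfy Assumption~\ref{ass} at $\xi$.
\end{definition}

\subsection{Existing work}\label{sec:review}
Confidence sets for a changepoint have been derived from parametric likelihoods \citep{siegmund}, from non-asymptotic bounds for mean shifts \citep{verzelen}, and from the bootstrap \citep{dumbgen}. Their coverage is asymptotic or rests on a model.

Exact distribution-free sets were constructed from conformal $p$-values by \citet{mcp}, with a size analysis by \citet{br}, and by \citet{conch}, whose \conch{} method tests each candidate location with a user-chosen score. \conch{} can also calibrate a point estimate, but we know of no bound relating the resulting size to the error of a general estimator. Exact inference from specific statistics is developed by \citet{jang}, using local ranks, and by \citet{shp}, using Hamiltonian paths.

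The closest work is \clone{} \citep{clone}, which tests exchangeability in nested windows around a reference estimate. Its sharpness result, Theorem~3.3 there, concerns the i.i.d.\ model with $\xi/n$ converging in $(0,1)$. A score $\hat\ell_n:\Xcal\to\mathbb R$ is learned on an independent dataset, and the reference estimate maximizes its partial sums. The score must have pre- and post-change means $\mu_{0,n}>0>\mu_{1,n}$ of comparable magnitude, finite variances $\sigma_{0,n}^2,\sigma_{1,n}^2$, and conditional means that are stable over the learning dataset. For fixed $\alpha$, the length is then $\Op(r_n)$, where
\begin{equation}\label{eq:rn}
 r_n=1\vee\frac{\sigma_{0,n}^2+\sigma_{1,n}^2}{(\mu_{0,n}-\mu_{1,n})^2}
\end{equation}
is assumed to be $o(n)$. The proof gives a bound proportional to $1/\alpha$. With the oracle log-likelihood ratio, the rate is the reciprocal of the Jeffreys divergence $J_n$. This is shown to be optimal at fixed $\alpha$, under balance and variance conditions, when $J_n\to0$ and $nJ_n\to\infty$.

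\subsection{Preview of our approach: \graft{}}
An estimator that locates a change can also recognize which side of the change a block of data came from. Cut a short window around the estimate out of the training sequence, graft a held-out block into the gap, and rerun the estimator. A pre-change block moves the true change to the right end of the window, and a post-change block moves it to the left end. The side on which the new estimate falls is thus a vote on the origin of the block. Blocks from one segment cast exchangeable votes, however poor the estimator is, so Fisher's exact test applies.

We take interlaced splitting and nested testing from \clone{}. Treating an estimator as a test between two locations is Le Cam's two-point argument, used here constructively. Counting votes is a classifier two-sample test \citep[see][]{kim}, and weighted Bonferroni corrections across scales appear in \citet{jang}. Unlike \clone{}, we test each endpoint separately and compare a few blocks on one side with many on the other. Proposition~\ref{prop:compare} shows that \clone{}'s windows cannot give optimal length in general.

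\subsection{Our contributions}
\begin{enumerate}[(i)]
\item We construct \graft{} and prove its finite-sample coverage (Theorem~\ref{thm:valid}). It tests $O(\log n)$ hypotheses, and its $p$-values have closed forms.
\item We bound its length by the error of an arbitrary estimator (Theorem~\ref{thm:sharp}). The rate \eqref{eq:rn} is a special case. The bound needs no score, auxiliary data, moments or independence within segments, and it allows $\xi/n\to0$. It is non-asymptotic and has the optimal dependence on $\alpha$.
\item We find the optimal expected size of a distribution-free set for every pair $(P_0,P_1)$, every $n$ and every $\alpha\le0.1$, up to constants depending only on a lower bound for $\Delta/n$ (Theorem~\ref{thm:oracle}). This also quantifies the cost of requiring distribution-free validity.
\end{enumerate}

\paragraph{Organization of the paper.}
Section~\ref{sec:method} defines the method, Section~\ref{sec:sharp} bounds its length, and Section~\ref{sec:oracle} treats optimality. Section~\ref{sec:disc} discusses limitations. The appendix contains the proofs.

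\section{Changepoint localization via grafting}\label{sec:method}
Let $m=\lfloor n/2\rfloor$. Define the training split $\bZ$ and the calibration split $\bY$ by $Z_i=X_{2i-1}$ and $Y_i=X_{2i}$ for $i\in[m]$. They contain $\xi''=\lceil\xi/2\rceil$ and $\xi'=\lfloor\xi/2\rfloor$ pre-change observations, respectively.

An \emph{estimator} is a measurable map $A:\Xcal^m\to\{0,\ldots,m\}$. It may depend on randomness independent of $\bX$, such as a seed or an external dataset, which is drawn once and shared by all calls. We allow one estimator $A^-$ for the lower endpoint and another, $A^+$, for the upper endpoint. To wrap a single point estimator, take $A^-=A^+$.

We describe the lower endpoint. For integers $c,j$ and $s\ge1$, define blocks of length $2s$ by
\[
 B_j=B_j(c,s)=\{c+(2j-1)s+1,\ldots,c+(2j+1)s\}.
\]
If $B_0,B_j\subseteq[m]$, let $\bZ^{(j)}$ be $\bZ$ with the entries indexed by $B_0$ replaced, in order, by $(Y_i)_{i\in B_j}$. The \emph{vote} of block $j$ is
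\[
 V_j(c,s)=\mathbf 1\{A^-(\bZ^{(j)})>c\}.
\]
Let $h=A^-(\bZ)$, and let $T$ be the largest of $0,1,2,4,8,\ldots$ that is at most $\min\{h,m-h\}$. The radius grid consists of the powers of two $R$ with $4\le R\le T/128$; it may be empty. At radius $R$ we test the hypothesis $\xi'\le h-R$.

Put $\bar K=\lceil\log_2(n/\alpha)\rceil$ and $\bar N=\lceil128\bar K/\alpha\rceil$. For each $s\in\{1,2,4,\ldots,R/4\}$, let $c_s$ be the multiple of $s$ nearest to $h$, with ties broken downward, and set
\[
 K=\frac R{4s}\wedge\bar K,\qquad N=\frac T{4s}\wedge\bar N,\qquad
 x=\sum_{j=1}^KV_{-j}(c_s,s),\qquad y=\sum_{j=1}^NV_j(c_s,s).
\]
These votes are well defined, because $|c_s-h|\le s/2$ gives
\begin{equation}\label{eq:inside}
 B_{-K}\cup\cdots\cup B_N\subseteq(h-4Ks,\,h+4Ns]\subseteq(h-R,\,m].
\end{equation}
We compute Fisher's one-sided $p$-value and combine over block lengths:
\begin{equation}\label{eq:p}
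 p_{R,s}=\binom{K+N}{x+y}^{-1}\sum_{i\ge x}\binom Ki\binom N{x+y-i},
 \qquad p_R=\min_s\frac R{2s}\,p_{R,s}.
\end{equation}
The penalty $R/(2s)$ is linear in the number of available blocks, while $p_{R,s}$ decays exponentially in $K$ when the votes are reliable. This lets the method adapt to an unknown error scale at no cost in rate.

\begin{algo}[\graft{}]\label{alg}
The inputs are $\bX$, the estimators $A^-,A^+$ and the level $\alpha$.
\begin{enumerate}[1.]
\item Visit the radii in decreasing order, rejecting while $p_R\le\alpha/2$. Set $L=h-\hat R$, where $\hat R$ is the last rejected radius, or $L=-\infty$ if there is none.
\item Repeat Step 1 with $\bZ$ and $\bY$ both reversed and with the estimator $z\mapsto m-A^+(z_m,\ldots,z_1)$. Call the result $\tilde L$, and set $U=m-\tilde L$.
\item Return $\IG=\{t\in[n-1]:L<\lfloor t/2\rfloor<U\}$.
\end{enumerate}
\end{algo}

\begin{theorem}[Finite-sample coverage]\label{thm:valid}
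For all estimators $A^-,A^+$ and all $\alpha\in(0,1)$, the interval $\IG$ is distribution-free at level $1-\alpha$.
\end{theorem}

\begin{remark}[Computation]
The votes for a given $s$ are shared by all radii. The method therefore evaluates $O(\log^2n)$ hypergeometric tails and makes $O(\min\{n,\alpha^{-1}\log n\log(n/\alpha)\})$ calls to the estimators.
\end{remark}

\section{Sharpness for black-box estimators}\label{sec:sharp}
To state what we need of an estimator, we move the change slightly. Call $a\in\{0,\ldots,m\}$ \emph{admissible} if $a\le\xi$ and $m-a\le n-\xi$. For such $a$, let $\bX^{[a]}$ consist of the first $a$ entries of $\bX$ followed by its last $m-a$ entries. In the i.i.d.\ model, $\bX^{[a]}\sim P_0^{\otimes a}\otimes P_1^{\otimes(m-a)}$.

\begin{definition}\label{def:acc}
Let $r\ge1$. The pair $(A^-,A^+)$ is \emph{$(r,\beta,\gamma)$-accurate} if, for every admissible $a$ with $|a-\xi/2|\le8r$,
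\[
 \P\bigl(|A^\pm(\bX^{[a]})-a|\ge r\bigr)\le\gamma,\quad
 \P\bigl(A^-(\bX^{[a]})\ge a+r\bigr)\le\beta,\quad
 \P\bigl(A^+(\bX^{[a]})\le a-r\bigr)\le\beta .
\]
\end{definition}

For a single estimator, the first condition implies the other two with $\beta=\gamma$. Some uniformity in $a$ is unavoidable, since a constant estimator is perfect at one location and carries no information.

\begin{theorem}[Finite-sample sharpness]\label{thm:sharp}
Let Assumption~\ref{ass} hold, and let $(A^-,A^+)$ be $(r,\beta,\gamma)$-accurate. For $\alpha\in(0,1)$ and $\lambda\in[\alpha/4,1/4]$, put
\[
 w=128\,r\left\lceil\frac{2\log(2/\alpha)}{\log(1/\lambda)}\right\rceil .
\]
If $w\le\lambda\Delta/40$, then with probability at least $1-10\gamma-128\beta/\lambda$,
\[
 |\IG|\le w\qquad\text{and}\qquad\IG\subseteq(\xi-w/2,\,\xi+w/2).
\]
\end{theorem}

None of $r,\beta,\gamma,\lambda$ is an input to the algorithm. The choice $\lambda=1/4$ gives $w=128r\lceil\log_2(2/\alpha)\rceil$ and the following asymptotic form.

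\begin{corollary}\label{cor:rate}
For each $n$, let Assumption~\ref{ass} hold at $\xi_n$, and take $A^-=A^+=A_n$. Suppose that $\rho_n\ge1$ satisfies
\begin{equation}\label{eq:tight}
 \lim_{C\to\infty}\limsup_{n\to\infty}\ \max_{|a-\xi_n/2|\le8C\rho_n}
 \P\bigl(|A_n(\bX^{[a]})-a|\ge C\rho_n\bigr)=0,
\end{equation}
where $a$ ranges over admissible values. Then, for any levels $\alpha_n$ with $\rho_n\log(2/\alpha_n)=o(\Delta_n)$,
\[
 |I^{\graft}_{n,1-\alpha_n}|=\Op\bigl(\rho_n\log(2/\alpha_n)\bigr).
\]
Under the hypotheses of \citet[Theorem~3.3]{clone}, their reference estimator satisfies \eqref{eq:tight} with $\rho_n=r_n$.
\end{corollary}

The corollary applies equally to estimators that learn the nature of the change from the sequence itself, such as those of \citet{dumbgen} and \citet{wang}. Wherever such an estimator has a locally uniform error bound, \graft{} inherits the rate. Elsewhere the interval remains valid. For independent data, success probability $2/3$ is enough, by the usual median trick.

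\begin{corollary}\label{cor:weak}
In the i.i.d.\ model, let $q$ be odd, $m_0=\lfloor m/q\rfloor$ and $\rho\ge1$. Suppose that an estimator $A_0$ on $m_0$ observations satisfies $\P(|A_0-a|<\rho)\ge2/3$ under $P_0^{\otimes a}\otimes P_1^{\otimes(m_0-a)}$ whenever $|a-\xi/(2q)|\le17\rho$. Take $A^-=A^+$ to be $q$ times the median of $A_0$ over $q$ interlaced subsequences. If $w=256q\rho\lceil\log_2(2/\alpha)\rceil\le\Delta/160$, then $\P(|\IG|\le w)\ge1-522e^{-q/18}$.
\end{corollary}

\begin{remark}[Model-based intervals]
Suppose that, at the locations in Definition~\ref{def:acc}, the interval $[A^-,A^+]$ covers $a$ with probability at least $1-\alpha$ and has at most $r$ points with probability at least $1-\gamma$. This is required only under the actual distributions. The pair is then $(r,\alpha,\alpha+\gamma)$-accurate. If $r\le10^{-5}\sqrt\alpha\,\Delta$, the choice $\lambda=\sqrt\alpha/4$ gives $|\IG|\le512r$ with probability at least $1-10\gamma-522\sqrt\alpha$. No factor $\log(1/\alpha)$ is paid in this case.
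\end{remark}

\begin{remark}[Several estimators]
Given $k$ estimators, intersect their \graft{} intervals at level $1-\alpha/k$. The result is valid and has the length guarantee of the best of them, with $\log(2k/\alpha)$ in place of $\log(2/\alpha)$.
\end{remark}

\section{Oracle rates and optimality for every pair of distributions}\label{sec:oracle}
We now work in the i.i.d.\ model, with no conditions on $P_0$ and $P_1$. Define the skewed divergence and its symmetrization by
\[
 D_\lambda(P\Vert Q)=\KL\bigl(P\,\Vert\,\lambda P+(1-\lambda)Q\bigr),\qquad
 d(\lambda)=D_\lambda(P_0\Vert P_1)\wedge D_\lambda(P_1\Vert P_0).
\]
Both are at most $\log(1/\lambda)$. The localization scale is
\begin{equation}\label{eq:wstar}
 w_*=\inf\Bigl\{w\in(0,n]:\ w\,d\bigl(\alpha\vee\tfrac wn\bigr)\ge\log(1/\alpha)\Bigr\},
\end{equation}
with $w_*=n$ if the set is empty. Note that $1\le w_*\le n$.

\begin{theorem}[Optimal expected size]\label{thm:oracle}
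For each $\tau\in(0,1/2]$ there are constants $c,C>0$, depending only on $\tau$, such that the following hold for all $P_0,P_1,n$, all $\alpha\le1/10$ and all $\xi\in[\tau n,(1-\tau)n]$.
\begin{enumerate}[(i)]
\item There are explicit estimators $A^-,A^+$, depending only on $(P_0,P_1,n,\alpha)$, for which
\[
 \E_\xi|\IG|\le Cw_* .
\]
\item Every set $\Ccal$ that is distribution-free at level $1-\alpha$ satisfies
\[
 \E_\xi|\Ccal|\ge cw_*\qquad\text{and}\qquad\P_\xi(|\Ccal|\ge cw_*)\ge3/5 .
\]
\end{enumerate}
\end{theorem}

Part (ii) covers sets that are not intervals, do not split the sample, and are tuned to $(P_0,P_1,\xi)$. In particular, it covers \conch{} with its optimal score.

For comparison, let $H^2=\frac12\int(\sqrt{dP_0}-\sqrt{dP_1})^2$ and $w_0=n\wedge\{\log(1/\alpha)/d(\alpha)\}$.

\begin{proposition}\label{prop:compare}
In the setting of Theorem~\ref{thm:oracle}, the following hold.
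\begin{enumerate}[(i)]
\item $n\wedge(4H^2)^{-1}\le w_0\le w_*\le n\wedge\{8\log(1/\alpha)/H^2\}$, and $w_*=w_0$ if $w_0\le\alpha n$.
\item If coverage is required only under the laws $\P_t$, $t\in[n-1]$, of the given pair, then the smallest expected size under $\P_\xi$ lies between $cw_0$ and $Cw_0$.
\item For every reference estimate, radius grid and choice of window scores, the \clone{} interval has length at least $c\,[\,n\wedge\{\log(1/\alpha)/H^2\}]$ with probability at least $4/5$.
\end{enumerate}
\end{proposition}

At a fixed level, the optimal size is therefore of order $n\wedge H^{-2}$ for every pair, including pairs with infinite Jeffreys divergence. At general levels, the cost of distribution-free validity is of order $w_*/w_0$.

Part (ii) is a changepoint version of the sample complexity of asymmetric binary testing found by \citet{pjl}, whose mutual information argument we use. The additional term $w/n$ in \eqref{eq:wstar} arises because a distribution-free method must allow $w$ pre-change observations to be a chance cluster in a contaminated post-change segment. Similar mixtures govern error exponents for classification \citep{gutman} and for changepoint estimation with training sequences on finite alphabets \citep{hzt}.

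\begin{remark}[A strict improvement over \clone{}]
Let $P_j=\varepsilon\delta_j+(1-\varepsilon)\delta_2$ for $j=0,1$, so that each observation reveals its segment with probability $\varepsilon$. Then $H^2=\varepsilon$ and $d(\lambda)=\varepsilon\log(1/\lambda)$. If $n\varepsilon\ge e\log(1/\alpha)$, solving \eqref{eq:wstar} gives
\[
 w_0=\frac1\varepsilon,\qquad
 w_*\asymp\frac1\varepsilon\max\left\{1,\ \frac{\log(1/\alpha)}{\log\{n\varepsilon/\log(1/\alpha)\}}\right\}.
\]
Hence $w_*/w_0$ can be arbitrarily large. If $n\varepsilon\ge1/\alpha$, then \graft{} has expected length $O(1/\varepsilon)$, while every version of \clone{} needs order $\log(1/\alpha)/\varepsilon$.
\end{remark}

\begin{remark}[Theorem~\ref{thm:sharp} is tight]
Let $\alpha\le\beta\le1/16$, $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(\mu,1)$, where $\mu^2=8\log(2/\beta)/r$. Ville's inequality, applied to the normalized square root of the likelihood ratio, shows that the maximum likelihood estimator errs by $r$ or more with probability at most $2e^{-r\mu^2/8}=\beta$. Since $d(\lambda)\le\mu^2/2$, we have $w_*\ge n\wedge\{r\log(1/\alpha)/(4\log(2/\beta))\}$. This matches Theorem~\ref{thm:sharp} with $\lambda=\sqrt\beta$, up to a constant.
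\end{remark}

\section{Discussion}\label{sec:disc}
\graft{} converts a locally uniform error bound for any changepoint estimator into a length bound for a distribution-free interval. With an oracle estimator, no valid set is smaller on average by more than a constant factor. Our results are theoretical: the constants are large and unoptimized, and we report no experiments. The relevant error is that of the estimator on half the sample, and the estimator must be rerun on grafted sequences. For short sequences, one can intersect \graft{} with \clone{}, each at level $1-\alpha/2$, and keep both guarantees. Finding the sharp constant in Theorem~\ref{thm:oracle} remains open.

\appendix
\section{Proofs}

\subsection{Proving validity of \graft{}}
\subsubsection{Proof of Theorem~\ref{thm:valid}}
Condition on the value of $h$, which fixes the grid and all blocks. Permuting the post-change entries of $\bY$ leaves $\bZ$, and hence $h$, unchanged. By Assumption~\ref{ass}, it also preserves the joint law of $\bX$ and the estimator's randomness. It therefore preserves the conditional law given $h$.

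Suppose that a grid radius $R$ satisfies $\xi'\le h-R$, and fix $s$. By \eqref{eq:inside}, the $K+N$ voting blocks contain only post-change entries of $\bY$. They are disjoint and of equal length, and permuting their contents permutes the votes. The votes are thus exchangeable. Given $x+y$, the count $x$ is hypergeometric, so $p_{R,s}$ is super-uniform. A union bound gives
\[
 \P(p_R\le\alpha/2\mid h)\le\frac\alpha2\sum_{s\in\{1,2,4,\ldots,R/4\}}\frac{2s}R\le\frac\alpha2 .
\]
If no such radius exists, then $L<\xi'$. Otherwise, $L\ge\xi'$ requires rejection at the largest such radius, which is determined by $h$. Hence $\P(L\ge\xi')\le\alpha/2$. The same argument for the reversed splits gives $\P(U\le\xi')\le\alpha/2$. Finally, $L<\xi'<U$ is equivalent to $\xi\in\IG$. \hfill$\square$

\subsection{Proving sharpness of \graft{}}
\subsubsection{Proof of Theorem~\ref{thm:sharp}}
Write $M=\lceil2\log(2/\alpha)/\log(1/\lambda)\rceil$, so that $w=128rM$. Let $s$ be the power of two in $[2r,4r)$, and let $R_*$ be the smallest power of two that is at least $4sM$. Then
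\begin{equation}\label{eq:Rstar}
 R_*\le4s(2M-1)<w/4-16r .
\end{equation}
The hypothesis on $w$ gives $\Delta\ge160w\ge100r$. We use three facts, all invariant under reversal of the splits:
\begin{itemize}
\item $|\xi'-\xi''|\le1$;
\item $\min\{\xi'',m-\xi''\}\ge\Delta/2-1$;
\item Definition~\ref{def:acc} applies to every admissible $a$ with $|a-\xi''|\le2s-1$.
\end{itemize}
By Assumption~\ref{ass}, any fixed list of $a$ distinct pre-change entries followed by $m-a$ distinct post-change entries has the law of $\bX^{[a]}$.

\paragraph{Step 1: Votes at deterministic centers.}
Let $\mathcal G$ be the set of multiples $c$ of $s$ with $|c-\xi''|\le s-1$. It has at most two elements. Fix $c\in\mathcal G$. Then $B_0(c,s)\subseteq[m]$, and both $\xi'$ and $\xi''$ lie in $[c-s,c+s]$. In both splits, the entries to the left of $B_0$ are therefore pre-change, and those to its right are post-change.

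It follows that $\bZ^{(j)}$ has the law of $\bX^{[c+s]}$ for $j<0$ and the law of $\bX^{[c-s]}$ for $j>0$. Since $s\ge r$, accuracy gives
\[
 \P(V_j(c,s)=0)\le\gamma\quad(j<0),\qquad \P(V_j(c,s)=1)\le\beta\quad(j>0).
\]
As in the preceding proof, the votes with $j<0$ are exchangeable, and so are those with $j>0$.

\paragraph{Step 2: A high-probability event.}
Let $E$ be the event that $|h-\xi''|<r$ and that
\begin{equation}\label{eq:good}
 \sum_{j=1}^KV_{-j}(c,s)\ge\frac K2,\qquad \sum_{j=1}^NV_j(c,s)\le\frac{\lambda N}{32}
\end{equation}
for all $c\in\mathcal G$ and all $K,N\ge1$ for which the blocks lie in $[m]$. The split $\bZ$ has the law of $\bX^{[\xi'']}$, so Step~1 and Lemma~\ref{lem:emi} give
\[
 \P(E^c)\le\gamma+2(2\gamma+32\beta/\lambda)=5\gamma+64\beta/\lambda .
\]
On $E$ we have $|c_s-\xi''|<s/2+r\le s$, so $c_s\in\mathcal G$. Moreover, $\min\{h,m-h\}\ge\Delta/2-1-r\ge2\Delta/5$, so $T\ge\Delta/5$. By \eqref{eq:Rstar},
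\begin{equation}\label{eq:RT}
 R_*\le\lambda\Delta/160\le\lambda T/32\le T/128 .
\end{equation}
In particular, $R_*$ belongs to the grid.

\paragraph{Step 3: Every radius down to $R_*$ is rejected.}
Work on $E$ and fix a grid radius $R\ge R_*$. Put $k=R/(4s)$ and $\nu=\max\{\lambda,32R/T\}\le1/4$. Considering the two possible values of $N$, we find
\[
 K/N\le\max\{R/T,\ \alpha/128\}\le\nu/32 .
\]
Together with \eqref{eq:good}, this gives $x\ge K/2$ and $(x+y)/(K+N)\le\nu/16$.

Now $p_{R,s}$ is the probability that at least $x$ of $K$ specified positions are occupied when $x+y$ ones are placed at random among $K+N$ positions. A union bound over subsets of size $x$ yields
\[
 p_{R,s}\le\binom Kx\Bigl(\frac{x+y}{K+N}\Bigr)^x\le2^K(\nu/16)^{K/2},
 \qquad\text{so}\qquad p_R\le2k\,2^{-K}\nu^{K/2}.
\]
If $K=\bar K$, then $2k\le n/2$ and $2^{-K}\le\alpha/n$, so $p_R\le\alpha/2$. Otherwise $K=k$, and $2k\le2^k$ gives $p_R\le\nu^{k/2}$. The quantity
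\[
 k\log(1/\nu)=\frac R{4s}\min\Bigl\{\log\frac1\lambda,\ \log\frac T{32R}\Bigr\}
\]
is nondecreasing in $R\le T/128$, because $\log(T/(32R))>1$ in that range. By \eqref{eq:RT}, its value at $R_*$ is at least $M\log(1/\lambda)\ge2\log(2/\alpha)$. Thus $p_R\le\alpha/2$ in this case too.

\paragraph{Step 4: Combine the endpoints.}
On $E$, Step~3 gives $L\ge h-R_*>\xi''-r-R_*$. For the reversed splits, the condition on $A^+$ takes the place of the condition on $A^-$. Hence $U<\xi''+r+R_*$ outside another event of probability at most $5\gamma+64\beta/\lambda$. When both bounds hold, \eqref{eq:Rstar} shows that every $t\in\IG$ satisfies
\[
 |t-\xi|<2(r+R_*)+2\le w/2-28r .
\]
Both conclusions follow. \hfill$\square$

\subsubsection{Proof of Corollary~\ref{cor:rate}}
Given $\delta>0$, condition \eqref{eq:tight} provides $C\ge1$ such that $A_n$ is $(C\rho_n,\delta/522,\delta/522)$-accurate for all large $n$. Theorem~\ref{thm:sharp} with $\lambda=1/4$ then applies for all large $n$, with failure probability at most $\delta$. This proves the rate.

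For the last claim, we use \citet[Proposition~3.2]{clone}. Under the stated hypotheses, for any changepoints whose ratio to $n$ converges in $(0,1)$, their estimator satisfies
\[
 \P(|A_n(\bZ)-\xi'|>u)\le\frac{4\varepsilon_n}{\kappa^2}+\frac{4r_n}{\kappa^2(u-1)}
\]
for all large $n$ and all integers $u\ge2$. Here $\kappa>0$ and $\varepsilon_n\to0$ depend only on the score and the two distributions. Fix $C\ge4$, and let $a_n$ attain the maximum in \eqref{eq:tight} with $\rho_n=r_n$. Since $r_n=o(n)$, the bound applies at the changepoints $2a_n$. Taking $u=\lceil Cr_n\rceil-1$ shows that the limit superior in \eqref{eq:tight} is at most $8/(\kappa^2C)$. \hfill$\square$

\subsubsection{Proof of Corollary~\ref{cor:weak}}
Put $r=2q\rho$ and let $|a-\xi/2|\le8r$. For $i\in[q]$, take the entries of $\bX^{[a]}$ in positions $i,i+q,\ldots,i+(m_0-1)q$. These subsequences are independent. Their changepoints $a_i$ satisfy $|a_i-a/q|<1$, and hence $|a_i-\xi/(2q)|\le17\rho$. By Hoeffding's inequality, more than half of the $q$ estimates have error below $\rho$, except with probability $e^{-q/18}$. In that case, $q$ times their median differs from $a$ by less than $q(\rho+1)\le r$. Apply Theorem~\ref{thm:sharp} with $\beta=\gamma=e^{-q/18}$ and $\lambda=1/4$. \hfill$\square$

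\subsubsection{Auxiliary lemma}
\begin{lemma}[Exchangeable Markov inequality; \citealp{rm}]\label{lem:emi}
If $W_1,\ldots,W_N$ are nonnegative and exchangeable, then for all $u>0$,
\[
 \P\Bigl(\max_{k\le N}\frac1k\sum_{i\le k}W_i\ge u\Bigr)\le\frac{\E W_1}u .
\]
\end{lemma}
This is Doob's maximal inequality for the reverse martingale of running averages.

\subsection{Proving optimality}
Let $f_0,f_1$ be densities of $P_0,P_1$ with respect to $P_0+P_1$. Write $Q_v=vP_0+(1-v)P_1$, with density $q_v$. The oracle estimators are the endpoints of a likelihood ratio set, as in \citet{siegmund}, but with a bounded score. For $\lambda\le1/10$ and a sequence $z$ of any length, put
\[
 g=\log(q_{1-\lambda}/q_\lambda),\qquad S_t=\sum_{i\le t}g(z_i),\qquad S_0=0 .
\]
Let $A_\lambda^-\le A_\lambda^+$ be the smallest and largest $t$ with $S_t>\max_kS_k-2\log(1/\lambda)$.

\subsubsection{Proof of Theorem~\ref{thm:oracle}(i): upper bound}
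If $w_*\ge n/10$, any estimators will do. Otherwise, put
\[
 \lambda_*=\alpha\vee(w_*/n)\le1/10,\qquad\Lambda=\log(1/\lambda_*),\qquad d=d(\lambda_*),
\]
and use $A^\pm=A^\pm_{\lambda_*}$. Continuity of $d(\cdot)$ gives $w_*d\ge\log(1/\alpha)$. Also $2\le\Lambda\le\log(1/\alpha)$.

\paragraph{Step 1: Accuracy.}
Fix $u\ge1$ and let $r=24u\Lambda/d\ge1$. By Lemma~\ref{lem:lr}, each of the events $\{A^-\le a-r\}$ and $\{A^+\ge a+r\}$ has probability at most $e^{-2u}$. The event $\{A^-\ge a+r\}$ is contained in both $\{A^->a\}$ and $\{A^+\ge a+r\}$. Its probability is thus at most $\min\{\lambda_*^2,e^{-2u}\}\le\lambda_*e^{-u}$, and likewise for $\{A^+\le a-r\}$. The pair is therefore $(r,\lambda_*e^{-u},2e^{-2u})$-accurate. For every $\lambda\in[\lambda_*/4,1/4]$, the failure probability in Theorem~\ref{thm:sharp} is at most $532e^{-u}$.

\paragraph{Step 2: Choose $\lambda$.}
Let $C_1=128\cdot24\cdot7$ and $C_2=160C_1/\tau$. First take $\lambda=\sqrt{\lambda_*}/4$. The ceiling in Theorem~\ref{thm:sharp} is at most $1+4\log(2/\alpha)/\Lambda\le7\log(1/\alpha)/\Lambda$, so $w\le C_1uw_*$. If $w\le\lambda\Delta/40$, the theorem bounds the length by $C_1uw_*$.

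If not, then $C_1uw_*>\sqrt{\lambda_*}\,\tau n/160$. Since $w_*\le\lambda_*n$, this implies $\Lambda\le\lambda_*^{-1/2}<C_2u$. Now take $\lambda=1/4$, for which $w\le C_1u\Lambda w_*$. Either the theorem applies with this $w$, or $n<160w/\tau\le C_2u\Lambda w_*$. In all cases,
\[
 \P_\xi\bigl(|\IG|>C_2^2u^2w_*\bigr)\le532e^{-u}\qquad(u\ge1).
\]
The estimators do not depend on $u$, so integrating this tail proves the claim. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:oracle}(ii): lower bound}
Let $w=w_*/2$ and $\lambda=\alpha\vee(w/n)\le1/2$. By \eqref{eq:wstar}, $w\,d(\lambda)\le\log(1/\alpha)$. After reversing time if necessary, we may assume that $d(\lambda)=D_\lambda$, where $D_v=D_v(P_0\Vert P_1)$. Choose $\eta\in(0,\tau]$, depending only on $\tau$, such that $\eta(7+6\log(1/\eta))\le c_0$, with $c_0$ from Lemma~\ref{lem:test}.

Fix an integer $0\le j\le\eta w$, and let $t=\xi-j\ge1$. We construct a law $\Q$ satisfying
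\begin{equation}\label{eq:Q}
 \Q(t\notin\Ccal)\le3\alpha/2,\qquad
 \KL(\P_\xi\Vert\Q)\le\eta\bigl(7+6\log(1/\eta)\bigr)wD_\lambda .
\end{equation}

\paragraph{Case 1: $\lambda=w/n$.}
Let $v=\eta\lambda$ and $\Q=P_0^{\otimes t}\otimes Q_v^{\otimes(n-t)}$. This law satisfies Assumption~\ref{ass} at $t$, so $\Q(t\notin\Ccal)\le\alpha$. By Lemma~\ref{lem:div},
\[
 \KL(\P_\xi\Vert\Q)=jD_v+(n-\xi)\KL(P_1\Vert Q_v)
 \le\eta w\bigl(1+6\log(1/\eta)\bigr)D_\lambda+6nvD_\lambda .
\]
Since $nv=\eta w$, this is \eqref{eq:Q}.

\paragraph{Case 2: $\lambda=\alpha$.}
Let $v=\alpha/2$ and $\Q=v\P_\xi+(1-v)\P_t$. Then $\Q(t\notin\Ccal)\le v+\alpha$. Let $\Theta$ indicate the mixture component, and write $\mathrm I$ for mutual information. The observations are independent given $\Theta$, and only $j$ of them depend on it. Therefore
\[
 v\KL(\P_\xi\Vert\Q)\le\mathrm I(\Theta;\bX)\le\sum_i\mathrm I(\Theta;X_i)
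 =j\bigl\{vD_v+(1-v)\KL(P_1\Vert Q_v)\bigr\}.
\]
By Lemma~\ref{lem:div}, the right side is at most $jv(7+6\log2)D_\lambda$. Since $\eta\le1/2$, \eqref{eq:Q} follows.

\medskip
In both cases, Lemma~\ref{lem:test} gives $\P_\xi(t\notin\Ccal)\le1/5$. There are more than $\eta w$ such locations $t$, so $\E_\xi|\Ccal|\ge4\eta w/5$. By Markov's inequality, the probability that $\Ccal$ misses half or more of them is at most $2/5$. Both claims hold with $c=\eta/4$. \hfill$\square$

\subsubsection{Proof of Proposition~\ref{prop:compare}}
(i) Lemma~\ref{lem:div} gives $d(\alpha)\le4H^2\log(1/\alpha)$, which is the first inequality. The second holds because $d$ is nonincreasing. For the third, let $w=4\log(1/\alpha)/H^2$. If $w\le n/2$, then $d(\alpha\vee(w/n))\ge H^2/4$, so $w_*\le w$. Otherwise $w_*\le n<2w$. Finally, if $w_0\le\alpha n$, then $w_0$ belongs to the set in \eqref{eq:wstar}.

(ii) For the lower bound, repeat the preceding proof with $w=w_0/2$ and $\lambda=\alpha$. Case~2 uses coverage only under $\P_t$. For the upper bound, report $[n-1]$ if $w_0=n$. Otherwise report $[A_\alpha^-,A_\alpha^+]\cap[n-1]$, computed from all $n$ observations. By Lemma~\ref{lem:lr}, it misses the change with probability at most $2\alpha^2\le\alpha$. Integrating the tails in that lemma bounds its expected size by $1+16e\,w_0$.

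(iii) Condition on the training split and on any auxiliary randomness, which fixes \clone{}'s nested windows and scores. Its test on a window of $k$ calibration observations has level $\alpha$ under $Q_{1/2}^{\otimes k}$. By Lemma~\ref{lem:div}, the divergence of the true law of the window from $Q_{1/2}^{\otimes k}$ is at most $4kH^2\log2\le3kH^2$.

Let $k_0=m\wedge\{c_0\log(1/\alpha)/(3H^2)\}$. A returned window of $k$ observations corresponds to an interval of $2(k-1)\ge k$ points, and the initial window has $m$ observations. A length below $k_0$ therefore requires rejection of the first window with fewer than $k_0$ observations. By Lemma~\ref{lem:test}, this has probability at most $1/5$. \hfill$\square$

\subsubsection{Auxiliary lemmas}
\begin{lemma}\label{lem:div}
The function $D_\lambda=D_\lambda(P_0\Vert P_1)$ is continuous and nonincreasing on $(0,1]$, and
\[
 (1-\lambda)^2H^2\le D_\lambda\le4H^2\log(1/\lambda).
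\]
For $0<v\le\lambda\le1/2$, we have $D_v\le\{1+6\log(\lambda/v)\}D_\lambda$ and $\KL(P_1\Vert Q_v)\le6vD_\lambda$.
\end{lemma}
\begin{proof}
Let $G(u)=u\int(f_0-f_1)^2/q_u$. This is nondecreasing in $u$, because $u/q_u$ is. Taylor's formula for $u\mapsto q_u\log q_u$ and Tonelli's theorem give the known identities \citep[see][]{ns}
\[
 D_\lambda=\int_\lambda^1\frac{1-u}u\,G(u)\,du,\qquad\KL(P_1\Vert Q_v)=\int_0^vG(u)\,du .
\]
Continuity and monotonicity follow. The Hellinger bounds follow from $u(1-u)(f_0+f_1)\le q_u\le f_0+f_1$ and $2H^2\le\int(f_0-f_1)^2/(f_0+f_1)\le4H^2$.

For $\lambda\le1/2$, the first identity gives $D_\lambda\ge(\log2-\frac12)G(\lambda)\ge G(\lambda)/6$. The remaining claims follow from $D_v-D_\lambda\le G(\lambda)\log(\lambda/v)$ and $\KL(P_1\Vert Q_v)\le vG(\lambda)$.
\end{proof}

\begin{lemma}\label{lem:lr}
Let $\lambda\le1/10$ and $\Lambda=\log(1/\lambda)$. For an i.i.d.\ changepoint sequence of any length with change at $a$, and for all $r>0$,
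\[
 \P(A_\lambda^->a)\le\lambda^2,\qquad
 \P(A_\lambda^-\le a-r)\le\exp\{1-r\,d(\lambda)/(8\Lambda)\}.
\]
The same bounds hold for $\P(A_\lambda^+<a)$ and $\P(A_\lambda^+\ge a+r)$, respectively.
\end{lemma}
\begin{proof}
Exchanging $P_0$ and $P_1$ changes the sign of $g$, so by time reversal it suffices to treat $A_\lambda^-$. We have $|g|\le\Lambda$. Moreover, $e^g$ is an increasing concave function of $f_0/f_1$ that equals one at one. Jensen's inequality gives $\E_{P_1}e^g\le1$, and symmetrically $\E_{P_0}e^{-g}\le1$. If $A_\lambda^->a$, then $S_k-S_a\ge2\Lambda$ for some $k>a$. Ville's inequality bounds the probability of this by $\lambda^2$.

Next, $v\mapsto D_v=D_v(P_0\Vert P_1)$ is convex and vanishes at one. Hence $D_{1-\lambda}\le\frac\lambda{1-\lambda}D_\lambda$, and
\[
 \mu:=\E_{P_0}g=D_\lambda-D_{1-\lambda}\ge d(\lambda)/2 .
\]
Let $\psi(x)=e^{-x}-1+x$ and $\theta=1/(2\Lambda)\le1/4$. We claim that $\psi(\theta x)\le\theta\psi(x)/2$ for $|x|\le\Lambda$. For $x\le0$, the power series gives $\psi(\theta x)\le\theta^2\psi(x)$. For $0\le x\le\Lambda$, use $\psi(\theta x)\le\theta^2x^2/2$ and $\psi(x)\ge x^2/(2+x)\ge\theta x^2$. Since $\E_{P_0}\psi(g)\le\mu$, the claim yields
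\[
 \E_{P_0}e^{-\theta g}=1-\theta\mu+\E_{P_0}\psi(\theta g)\le1-\theta\mu/2\le e^{-\theta d(\lambda)/4}.
\]
Thus $\exp\{-\theta(S_a-S_{a-j})+j\theta d(\lambda)/4\}$ is a supermartingale in $j$, started at one. If $A_\lambda^-\le a-r$, then $S_a-S_{a-j}<2\Lambda$ for some $j\ge r$. The supermartingale then exceeds $\exp\{-1+r\,d(\lambda)/(8\Lambda)\}$, and Ville's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:test}
There is an absolute constant $c_0>0$ with the following property. If $\alpha\le1/10$, $\Q(F)\le3\alpha/2$ and $\KL(\P\Vert\Q)\le c_0\log(1/\alpha)$, then $\P(F)\le1/5$.
\end{lemma}
\begin{proof}
Write $\operatorname{kl}$ for the binary divergence. The ratio $\operatorname{kl}(\frac15\Vert\frac{3\alpha}2)/\log(1/\alpha)$ is positive and continuous on $(0,1/10]$, and it tends to $1/5$ as $\alpha\to0$. Let $c_0>0$ be its infimum. If $\P(F)>1/5$, the data processing inequality gives $\KL(\P\Vert\Q)>\operatorname{kl}(\frac15\Vert\frac{3\alpha}2)\ge c_0\log(1/\alpha)$, a contradiction.
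\end{proof}

\end{document}
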